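# THE LIMITS OF CURVE ALIGNMENT BY MOMENTS

Claude

*Autonomous unpublished manuscript*

Curves can be synchronized one at a time, using their own landmarks or moments, or by comparison with a target function. We determine how far the first strategy can be taken, and how much must be known about a target to go further. The curves are Gaussian splines on $p$ knot intervals, subject to arbitrary time warping, with a share $\sigma^2$ of their variance due to individual amplitude variation. The standard feature function, the absolute slope, fails once $\sigma^2p\to\infty$. We construct a target-free rule that succeeds whenever $\sigma^2\log p\to0$, and prove that no such rule succeeds otherwise. More generally, with a target of $B=o(p)$ bits, consistent alignment is possible if and only if $\sigma^2\log\{p/(B+1)\}\to0$. Target-free alignment also fails when the warping functions form a known, smooth, one-parameter family and the curves are sampled with error.

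**1. Introduction.** Most methods of functional data analysis compare curves at equal values of their argument. When the same events occur at different times in different curves, the time axes must first be brought into correspondence.

There are two main strategies. The first extracts a time scale from each curve separately. Examples are landmark registration [Kneip and Gasser (1992)], synchronization by area under the curve [Liu and Müller (2004)] and registration by local variation [Chakraborty and Panaretos (2021)]. The second warps each curve toward a target function [Ramsay and Li (1998) and Srivastava et al. (2011)].

James (2007) gave the first strategy a general form. A "feature function" turns each curve into a distribution on the time axis, and the curves are warped until these distributions have the same moments. James stressed that the feature function can be designed to suit the data, and combined it with shrinkage toward a common shape. This raises two questions. Could a well enough designed feature function make the target unnecessary? If not, how much of a target is needed?

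Existing theory does not answer these questions. James (2007) proves consistency under the assumption that the amplitude curves have exactly equal moments. Chakraborty and Panaretos (2021) bound the bias of one particular feature function under small departures from a rank one model. Minimax results such as those of Bigot and Gendre (2013) concern estimation of the mean curve under parametric warping.

In this paper we answer both questions for Gaussian spline curves. Let $p$ be the number of knot intervals and $\sigma^2$ the share of amplitude variation, and allow a target of $B$ bits. We show that the best attainable proportion of correctly aligned time is governed by the single quantity
$$\lambda=\sigma^2\log\frac{p}{B+1}.$$
For small $\sigma$ and $B=o(p)$, the proportion lies asymptotically between $e^{-C(\lambda+\sqrt\lambda)}$ and $e^{-\lambda/5}$. Thus a suitable combination of moments and landmarks aligns exponentially longer curves than the local variation method does. Beyond that length no target-free rule works. At a small fixed $\sigma$, a target of $p\exp\{-\Theta(\sigma^{-2})\}$ bits is necessary and sufficient to align half of the time axis.

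Several of our tools come from theoretical computer science. Bogdanov and Mossel (2011) used hypercontractivity to bound the probability that two parties with correlated data choose the same label. Guruswami and Radhakrishnan (2016) allowed the parties to communicate. Choosing extreme values in successively smaller windows is the basis of the permutation alignment of Charikar et al. (2018). Related schemes synchronize shifted strings [Dinur, Keller and Klein (2018) and Boyle et al. (2022)]. Obstructions to standardizing data continuously under other groups appear in Dym, Lawrence and Siegel (2024). To our knowledge, neither the threshold for time warping nor its dependence on the size of the target has been obtained before.

Section 2 defines the class of alignment rules and Section 3 the model. Our procedure and the main theorems are in Section 4. Section 5 treats smooth warping with measurement error, and Section 6 discusses what remains open. All proofs are in the Appendix.

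**2. Defining the clock of a function.** By a *curve* we mean a continuous function on a compact interval that consists of finitely many strictly monotone pieces. A feature function assigns a density $I_g$ to each curve $g$. It is convenient to work with its integral $F_g$.

We define a *clock* to be any measurable rule that assigns to each curve $g$ a continuous, strictly increasing function $F_g$ on the domain of $g$, such that
$$F_{g\circ W}=F_g\circ W \tag{1}$$
for every increasing homeomorphism $W$. Curves are synchronized by identifying the points at which their clocks have equal readings.

A distribution on a compact interval is determined by its moments. Hence, when $F_g$ is a distribution function, this is the same as equating all the moments of $I_g$. The values to which the moments are equated only select a common time scale, and do not affect which points are identified.

Condition (1) extends the affine condition in Theorem 1 of James (2007) to all warping functions. It holds for James's feature function $I^{(1)}_g\propto|g'|$, whose integral is the normalized total variation. It also holds for rules that pin down selected peaks and interpolate by total variation. We do not require $F_g$ to be normalized, to depend locally or continuously on $g$, or to be easy to compute.

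A method may also consult the data before choosing its clock. For example, it may estimate a target and then align each curve to it. We say that a method *uses a target of $B$ bits* if it selects one clock from a fixed list of at most $2^B$, and applies that clock to all the curves. The selection may depend on anything. The case $B=0$ is target-free alignment.

**3. The synchronization model.** Fix a degree $d\ge1$, and let $b$ be the cardinal B-spline of degree $d$, supported on $[0,d+1]$. The amplitude functions are
$$Z_i(t)=\mathbf z(t)^T\boldsymbol\theta_i=\sum_{j=-d}^{p-1}\theta_{ij}\,b(t-j),\qquad 0\le t\le p,$$
where
$$\boldsymbol\theta_i=\sqrt{1-\sigma^2}\,\boldsymbol\mu+\sigma\boldsymbol\xi_i,\qquad 0<\sigma<1,$$
and $\boldsymbol\mu,\boldsymbol\xi_0,\boldsymbol\xi_1,\ldots$ are independent standard normal vectors. This is the B-spline representation of James (2007), with the spherical covariance implicit in that paper's penalty. Drawing $\boldsymbol\mu$ at random means that we study a typical common shape with of order $p$ peaks.

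We observe $Y_i=Z_i\circ W_i$ for $i=1,\ldots,N$, where $N\ge2$. The $W_i:[0,1]\to[0,p]$ are arbitrary increasing homeomorphisms. Our procedure computes its target, when it uses one, from a further curve $Y_0$.

Fix a tolerance $\delta>0$. We say that $t\in[\delta,p-\delta]$ is *matched* for the pair $(i,j)$ if
$$F_{Z_i}(t)\in F_{Z_j}([t-\delta,t+\delta]). \tag{2}$$
In words, the point of curve $j$ that is identified with true time $t$ on curve $i$ has true time within $\delta$ of $t$.

The *score* $A(F)$ is the length of the matched set, divided by $p$ and averaged over ordered pairs $i\ne j$. By (1), it does not depend on the warping functions. The best possible score with $B$ bits is
$$A^*=\sup_{|\mathcal F|\le2^B}E\max_{F\in\mathcal F}A(F),$$
where $\mathcal F$ ranges over lists of clocks. Throughout we write
$$R=\frac p{B+1},\qquad \lambda=\sigma^2\log R,\qquad \rho=1-\sigma^2,\qquad \kappa=\frac{1-\rho}{1+\rho}.$$

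Dropping (1) cannot improve performance in the worst case over warping functions. The $W_i$ might parameterize every curve by its normalized total variation, and any rule applied after that parameterization is a clock.

**4. Curve alignment.** We first describe a target-free procedure, then add a target, and finally show that the result attains the threshold.

4.1. *A multiscale alignment approach.* Let $v=E\int_0^1|Z_1'|$. Let $T_g(t)$ be the total variation of $g$ up to time $t$, divided by $v$.

This clock is reliable at coarse scales, but the clocks of two curves drift apart like a random walk. Peaks have the opposite properties: they can be located precisely, but are easily confused with one another. We therefore use the clock to decide which peaks correspond, and use the peaks to correct the clock.

Given a curve $g$ with current clock $F$, a *pass at scale $L$* consists of three steps. It uses independent uniform variables $U,V$ on $[0,1]$, which are drawn afresh for each pass and shared by all curves.

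1. Divide the clock axis into windows $J=[(k+U)L,(k+1+U)L]$, $k\in\mathbb Z$. For each window contained in the range of $F$, find the first maximizer $\tau$ of $g$ on $F^{-1}(J)$.
2. Round $F(\tau)$ to the nearest point $y$ of the lattice $(\mathbb Z+V)L^{0.8}$.
3. For $t\in F^{-1}(J)$, replace $F(t)$ by
$$F(t)+\{y-F(\tau)\}\min\{1,\ L^{-0.9}\operatorname{dist}(F(t),\partial J)\}.$$

Step 3 maps each window onto itself with slope within $L^{-0.1}/2$ of one, so the result is again a clock.

Suppose $R\ge3$. From a starting clock $F^0$ and a starting scale $L_1$, we make passes at scales $L_1,\ldots,L_r$. Here $L_{j+1}=L_j^{0.9}$, and $L_r$ is the first scale not exceeding $(\log R)^{1/4}$. The target-free procedure takes $F^0_g=T_g$ and $L_1=p^{0.9}$.

4.2. *Using a coarse target.* Put
$$n=\lceil R\rceil,\qquad \ell=n^3,\qquad M=n^4,\qquad Q=n^8.$$
If $p<Q^3$, which includes the case $B=0$, we use the target-free procedure. Otherwise we take $L_1=Q^{0.9}$ and construct $F^0$ as follows.

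The *profile* $\mathbf a_g(y)\in\mathbb R^n$ has entries
$$\int_{y+(j-1)\ell}^{y+j\ell}g(T_g^{-1}(u))\,du,\qquad j=1,\ldots,n.$$
It is defined when $[y,y+M]$ lies in the range of $T_g$.

For $0\le k<2p/Q$, let $\mathbf c_k$ be $\mathbf a_{Y_0}(kQ)$ with each entry rounded to the nearest integer in $[-n^2,n^2]$. Set $\mathbf c_k=0$ if this profile is undefined. These vectors form the target. They require at most
$$(2p/Q+1)\,n\log_2(2n^2+1)\le p/(2n)\le B$$
bits.

A *chain* for $g$ is a set of links $(k,y_k)$, $k\in\mathcal K$, such that
$$\mathbf c_k^T\mathbf a_g(y_k)\ge n^{3.9}\quad\text{and}\quad y_{k'}-y_k\ge Q/2\ \text{ for }k<k'.$$
Choose a chain with the most links, breaking ties lexicographically.

Let $\Lambda$ be the increasing piecewise linear function with $\Lambda(y_k)=kQ$ and with slope one beyond the first and last links. Whenever $k,k+1\in\mathcal K$ and $y_{k+1}-y_k>Q-Q^{0.6}$, we insert one extra knot so that $\Lambda$ has slope one on $[y_k,y_k+Q-Q^{0.6}]$. For an empty chain, $\Lambda$ is the identity. The starting clock is $F^0_g=\Lambda\circ T_g$.

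No step of the procedure requires knowledge of $\sigma$.

4.3. *Asymptotic theory.* In this section constants depend only on $d$ and $\delta$. Our first result applies to every feature function and every way of forming a target.

THEOREM 1. *For all $p$, $B$, $N$ and $\sigma$,*
$$A^*\le e^{-\lambda/5}+CR^{-1/20}.$$

Our procedure attains a bound of the same form.

THEOREM 2. *There are constants $\sigma_0,C>0$ and a function $\epsilon(R)$, tending to zero as $R\to\infty$, with the following property. For $\sigma\le\sigma_0$ and $R\ge3$, the expected score of the procedure of Sections 4.1 and 4.2, and hence also $A^*$, is at least*
$$\{1-\epsilon(R)\}\,e^{-C(\lambda+\sqrt\lambda)}.$$

Together these identify the threshold.

COROLLARY 1. *Let $p\to\infty$ and $B=o(p)$, with $\sigma$ and $N$ varying arbitrarily. Then*
$$A^*\to1\iff\lambda\to0,\qquad\qquad A^*\to0\iff\lambda\to\infty.$$
*In addition, for each sufficiently small fixed $\sigma$ and all large $p$, the least $B$ for which $A^*\ge1/2$ lies between $pe^{-C/\sigma^2}$ and $pe^{-c/\sigma^2}$.*

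In particular, consistent target-free alignment is possible exactly when $\sigma^2\log p\to0$. The usual feature function falls far short of this.

THEOREM 3. *Let $F$ be the distribution function of $I^{(1)}$, and let $p\to\infty$. Then $EA(F)\to1$ if $\sigma^2p\to0$, and $EA(F)\to0$ if $\sigma^2p\to\infty$.*

**5. Smooth warping and measurement error.** One might suspect that the failure of target-free alignment is caused by splines, by rough warping functions or by condition (1). We now remove all three.

Let $f,f_1,f_2,\ldots$ be independent, centered, stationary Gaussian processes with continuous paths. Suppose their common covariance function $\gamma$ is continuously differentiable, with $|\gamma'(u)|\le C(1+|u|)^{-2}$. Put $Z_i=\sqrt\rho\,f+\sigma f_i$. For $p\ge40$ we observe
$$Y_{ij}=Z_i(W_i(j))+\varepsilon_{ij},\quad j=1,\ldots,p,\qquad W_i(s)=s+a_i\sqrt p\,\sin(\pi s/p).$$
The $\varepsilon_{ij}$ are $N(0,\omega^2)$ with $\omega>0$, and the $a_i$ have density $\cos^2(\pi a/2)$ on $[-1,1]$. These variables are independent of each other and of the processes. The warping functions form a known one-parameter family, and their slopes tend uniformly to one.

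A *single-curve rule* is any measurable map from $(Y_{i1},\ldots,Y_{ip})$ to a continuous, strictly increasing function $\hat F_i$ on $[0,p]$. Its score is defined as before, with $\hat F_i\circ W_i^{-1}$ in place of $F_{Z_i}$.

THEOREM 4. *Every single-curve rule has expected score at most $Cp^{-\sigma^2/(4-2\sigma^2)}$, where $C$ depends only on $\gamma,\omega,\sigma$ and $\delta$.*

**6. Discussion.** The criterion of James (2007) has one term that equates moments and another that pulls the curves toward a common shape. Our results describe what each kind of information can achieve. Features of individual curves can do much more than the usual feature function suggests. However, at a fixed level of amplitude variation they eventually align a vanishing proportion of the time axis. Tuning the feature function on the data does not prevent this unless the tuning carries of order $p$ bits.

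The thresholds in Corollary 1 are exact, but the constants in the exponents of Theorems 1 and 2 do not match. The limit of $A^*$ for fixed $\lambda$, if it exists, remains unknown. Theorem 2 assumes fully observed curves, and its tuning constants were chosen for the proof rather than for samples of practical size. It would also be interesting to find the corresponding threshold for images, where there is no ordering of the domain along which to accumulate a clock.

## APPENDIX

For Theorems 1 and 2 we may assume that $R$ is large, since bounded $R$ is covered by adjusting $C$ and $\epsilon$.

The vectors $\boldsymbol\theta_1,\boldsymbol\theta_2$ are standard normal with cross-covariance $\rho I$. We use two standard facts about such pairs, both of which also hold in infinite dimensions [Janson (1997)]. If $h$ is square integrable and $h_k$ is its Hermite component of degree $k$, Mehler's formula gives
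$$Eh(\boldsymbol\theta_1)h(\boldsymbol\theta_2)=\sum_{k\ge0}\rho^kEh_k^2. \tag{3}$$
If $0\le h\le1$, the hypercontractive inequality of Nelson (1973) gives
$$Eh(\boldsymbol\theta_1)h(\boldsymbol\theta_2)\le(Eh^{1+\rho})^{2/(1+\rho)}\le(Eh)^{1+\kappa}. \tag{4}$$

**A.1. Proof of Theorem 1.** We first show that no clock can locate true time accurately, even when most of the coefficients are known.

Consider one curve $Z$, a large integer $L$, and $t\in[2L,p-2L]$. The *block* of $t$ consists of the $2L+1$ coefficients whose indices are within $L$ of $\lfloor t\rfloor$. Divide the block into maximal monotone runs, with adjacent runs sharing an endpoint. A coefficient is *hidden* if it is neither among the first $d$ nor among the last $d$ terms of its run. The remaining values, listed in order but without their indices, form the *visible sequence*.

Let $G_t$ be the event that both of the following hold:

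- No run has more than $L/4$ terms.
- At least $c_0L$ of the first $\lfloor L/2\rfloor$ coefficients are hidden, and so are at least $c_0L$ of the last $\lfloor L/2\rfloor$.

Away from the ends of the block, $\theta_j$ is hidden exactly when $\theta_{j-d},\ldots,\theta_{j+d}$ is monotone. These events have probability $2/(2d+1)!$ and are $2d$-dependent. Chebyshev's inequality and a union bound for long runs give $P(G_t^c)\le C/L$ for a suitable $c_0>0$.

Write $J_t=F_Z([t-\delta,t+\delta])$.

LEMMA A.1. *Let $\mathcal H_t$ be generated by the visible sequence and the coefficients outside the block. For every clock, $F_Z(s)$ is $\mathcal H_t$-measurable when $|s-t|>L+d+2$. Moreover, for every real $x$,*
$$P(G_t,\ x\in J_t\mid\mathcal H_t)\le q:=CL^{-1/2}.$$

A.1.1. *Proof of Lemma A.1.* Call a run of the visible sequence a *slot* if it has exactly $2d$ terms. The blocks with a given visible sequence are precisely those obtained by inserting values, in monotone order, between the two central terms of the slots, so that the total length is $2L+1$.

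Let $w_s$ be the standard normal measure of the interval between the central terms of slot $s$. Integrating over $n_s$ ordered values in this interval gives $w_s^{n_s}/n_s!$. Hence, given $\mathcal H_t$, the numbers $n_s$ of inserted values are multinomial, with probabilities proportional to the $w_s$.

Let $Z^\circ$ be the shorter spline obtained by deleting the hidden coefficients. It is $\mathcal H_t$-measurable. Each polynomial piece of a spline depends on $d+1$ consecutive coefficients, and is strictly monotone if they are.

Associate with slot $s$ the interval formed by the $d$ pieces of $Z^\circ$ that involve both of its central terms. These intervals have disjoint interiors. Inserting $n_s$ values replaces those $d$ pieces by $d+n_s$ pieces that are monotone in the same direction and have the same end values. All other pieces are only translated.

Therefore $Z=Z^\circ\circ\Psi$, where $\Psi^{-1}$ stretches the interval of slot $s$ to length $d+n_s$ and is a translation between these intervals. By (1), $F_Z=F_{Z^\circ}\circ\Psi$. Since $\sum_s n_s$ is $\mathcal H_t$-measurable, the first assertion follows.

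For the second, we may assume that $x$ is in the range of $F_{Z^\circ}$. Put $\tau^\circ=F_{Z^\circ}^{-1}(x)$ and $\tau=\Psi^{-1}(\tau^\circ)$. Then $x\in J_t$ means $|\tau-t|\le\delta$. If $\tau^\circ$ is interior to the interval of a slot, condition also on the values inserted in that slot.

Now $\tau$ equals a constant plus the number $X$ of values inserted in slots to its left. Conditionally, $X$ is binomial with some number $n'$ of trials, and $n'-X$ values are inserted to the right. On $G_t\cap\{|\tau-t|\le\delta\}$, the variable $X$ takes one of at most $2\delta+1$ values $k$, each with $k\ge c_0L$ and $n'-k\ge c_0L$. Whatever the success probability, Stirling's formula bounds the binomial probability of such a value by
$$C\{n'/(k(n'-k))\}^{1/2}\le CL^{-1/2}.\qquad\square$$

A.1.2. *Proof of the theorem.* Take $L=\lceil R^{0.9}\rceil$ and $K=\lceil R^{0.4}\rceil$. For an offset $t_0\in[0,2L+1)$, let $t_1,\ldots,t_m$ be the points of $t_0+(2L+1)\mathbb Z$ in $[2L,p-2L]$. Their blocks are disjoint, and $m\ge cp/L$.

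Fix a clock. Let $X_k$ indicate that $t_k$ is matched for the pair $(1,2)$ and that $G_{t_k}$ holds for both curves. We claim that, for every $\mathcal S\subset\{1,\ldots,m\}$,
$$E\prod_{k\in\mathcal S}X_k\le\alpha^{|\mathcal S|},\qquad \alpha=K(K^{-1}+2q)^{1+\kappa}. \tag{5}$$

To prove this, we build a tree of events concerning a single curve, with one level for each $k\in\mathcal S$. The root is the whole space. Let $D$ be a node, and let $t$ be the next of the points $t_k$. Choose quantiles $-\infty=x_0\le x_1\le\cdots\le x_K=\infty$ such that
$$P(D,\ x_{a-1}<F_Z(t)<x_a)\le P(D)/K,\qquad a=1,\ldots,K.$$
The children of $D$ are
$$D_a=D\cap G_t\cap\{J_t\text{ meets }[x_{a-1},x_a]\}.$$

If $J_t$ meets this interval, then either $F_Z(t)$ is in its interior or $J_t$ contains one of its endpoints. The first part of Lemma A.1 shows that $D\in\mathcal H_t$. The second part then gives
$$P(D_a)\le(K^{-1}+2q)P(D).$$

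When $t$ is matched, the intervals $J_t$ of both curves contain $F_{Z_1}(t)$, so they meet a common interval $[x_{a-1},x_a]$. Hence, if $\prod_{\mathcal S}X_k=1$, the two curves belong to a common leaf. Applying (4) to each of the $K^{|\mathcal S|}$ leaves proves (5).

Since $\kappa\ge\sigma^2/2$ and $qK\le CR^{-1/20}$,
$$\alpha=K^{-\kappa}(1+2qK)^{1+\kappa}\le e^{-\lambda/5}+CR^{-1/20}.$$
We may assume $\alpha\le1$. As in Panconesi and Srinivasan (1997), expanding a product turns (5) into an exponential bound. For $u>0$,
$$Ee^{u\sum_k X_k}=E\prod_k\{1+(e^u-1)X_k\}\le\{1+(e^u-1)\alpha\}^m\le e^{m(u\alpha+u^2/8)}.$$

Let $\bar X(F)$ be the average of $m^{-1}\sum_kX_k$ over all pairs of curves. By convexity, the same bound holds for $Ee^{um\bar X(F)}$. Summing over a list $\mathcal F$, applying Jensen's inequality and optimizing in $u$ gives
$$E\max_{F\in\mathcal F}\bar X(F)\le\alpha+\sqrt{B\log2/(2m)}\le\alpha+CR^{-1/20}.$$

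The events $G_t$ do not depend on the clock, so their failure adds at most $C/L$ to the expected proportion of matched points. The two ends of $[0,p]$ add at most $4L/p\le CR^{-0.1}$. Integrating over $t_0$ completes the proof. $\square$

**A.2. Proof of Theorem 2.** We take $\sigma_0^2\le1/2$. For convenience, extend the coefficient sequences to all integer indices. Write
$$T_i(t)=v^{-1}\int_0^t|Z_i'|,\qquad S_i(t)=\int_0^tZ_i\,dT_i.$$

Call $t$ *$L$-regular* for $Z_i$ if, for all $s,s'\in[t-4L,t+4L]$,
$$|T_i(s)-T_i(s')-(s-s')|+|S_i(s)-S_i(s')|\le L^{0.01}(1+|s-s'|)^{1/2}.$$
This fails with probability $O(L^{-a})$ for every $a$. Indeed, the increments of $T_i(t)-t$ and $S_i(t)$ between consecutive integers are stationary, centered and $d$-dependent. They have all moments, as do the oscillations within unit intervals. Splitting into $d+1$ sums of independent terms shows that a sum of $k$ increments is $O(\sqrt k)$ in every $L^a$ norm. Markov's inequality and a union bound over $O(L^2)$ pairs of integers give the claim.

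We also need the inequality
$$\|\mathbf z(s)-\mathbf z(t)\|\ge c\min(|s-t|,1). \tag{6}$$
For $|s-t|\le d+1$, it follows from $\sum_jb(t-j)=1$ and $\sum_jj\,b(t-j)=t-(d+1)/2$. For larger separations, the two vectors have disjoint supports and norms at least $(d+1)^{-1/2}$.

A.2.1. *Stability of peaks.*

LEMMA A.2. *Let $I$ be a fixed interval of length $L\ge2$. The maximizer $\tau_i$ of $Z_i$ on $I$ is almost surely unique, and*
$$E\min(|\tau_1-\tau_2|,1)\le C\sigma\sqrt{\log L}.$$
*If $I'\subset I$ is a fixed interval of length $h\ge1$, then $P(\tau_i\in I')\le Ch/L$.*

PROOF. The maximum is a convex function of $\boldsymbol\theta$, so it is differentiable almost everywhere. At a point of differentiability, $\mathbf z(\tau)$ equals the gradient for every maximizer $\tau$. Uniqueness follows from (6).

Put
$$G_\beta(\boldsymbol\theta)=\int_I\mathbf z(s)e^{\beta\mathbf z(s)^T\boldsymbol\theta}ds\Big/\int_Ie^{\beta\mathbf z(s)^T\boldsymbol\theta}ds.$$
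Its Jacobian $DG_\beta$ is $\beta$ times a covariance matrix, so its Frobenius norm is at most its trace. Gaussian integration by parts gives
$$E\operatorname{tr}DG_\beta=E\,\boldsymbol\theta^TG_\beta\le E\max_IZ\le C\sqrt{\log L}.$$
The last step holds because $Z$ is at most the largest of $O(L)$ coefficients.

We now use the rotation argument of Maurey and Pisier [Pisier (1986)]. Let $\boldsymbol\theta(u)=\boldsymbol\theta\cos u+\boldsymbol\theta'\sin u$, where $\boldsymbol\theta'$ is an independent copy of $\boldsymbol\theta$. Its values at $0$ and at $\arccos\rho\le2\sigma$ have the joint law of $\boldsymbol\theta_1,\boldsymbol\theta_2$. Its derivative at $u$ is standard normal and independent of $\boldsymbol\theta(u)$. Hence
$$E\|G_\beta(\boldsymbol\theta_1)-G_\beta(\boldsymbol\theta_2)\|\le2\sigma\,E\operatorname{tr}DG_\beta.$$
Letting $\beta\to\infty$ and using (6) proves the first bound.

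Finally, $I'$ belongs to a family of at least $cL/h$ integer translates inside $I$ that involve disjoint sets of coefficients. Their maxima are i.i.d. If $\tau_i\in I'$, the maximum over $I'$ is strictly the largest of them. This proves the second bound. $\square$

A.2.2. *The effect of one pass.* Say that continuous increasing functions $F_1,F_2$ are *$L$-close at $t$* if:

- $[t-3L,t+3L]\subset[0,p]$;
- each $F_i-T_i$ is constant on this interval;
- $|F_1(t)-F_2(t)|\le L^{0.7}$.

LEMMA A.3. *Fix $t$, a large $L$ and $0<\zeta\le1$. Suppose $(U,V)$ is independent of $(Z_1,Z_2,F_1,F_2)$, and let $F_i^+$ be the result of a pass at scale $L$. Outside an event of probability at most*
$$C\sigma\zeta^{-1}\sqrt{\log L}+CL^{-0.1},$$
*the following holds. If $F_1,F_2$ are $L$-close at $t$, then $F_1^+,F_2^+$ are $L^{0.9}$-close at $t$, and*
$$F_i^+(s)=y+T_i(s)-T_i(\tau_i),\qquad |s-t|\le3L^{0.9}, \tag{7}$$
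*for a common $y$ and points $\tau_i\in[t-3L,t+3L]$ with $|\tau_1-\tau_2|\le\zeta$. The statement also holds for $Z_1=Z_2$, with $\sigma=0$ and $\tau_1=\tau_2$.*

PROOF. Put $h=L^{0.8}$. We may assume that $t$ is $L$-regular for both curves. Closeness then gives
$$|F_i(s)-F_1(t)-(s-t)|\le2L^{0.7}\le h,\qquad |s-t|\le3L. \tag{8}$$

Write the window containing $F_1(t)$ as $[F_1(t)-D,\ F_1(t)-D+L]$. The variable $D$ is uniform on $[0,L]$ and independent of the curves. By (8), the preimage of this window under either $F_i$ has endpoints within $h$ of $t-D$ and $t-D+L$.

Condition on $D$, and apply Lemma A.2 to $[t-D-h,\ t-D+L+h]$. Except with probability $C\sigma\zeta^{-1}\sqrt{\log L}+Ch/L$, the maximizers $\tau_i$ on this interval are within $\zeta$ of each other and more than $2h$ from its ends. They are then the peaks selected in step 1.

By (8), $|F_1(\tau_1)-F_2(\tau_2)|\le CL^{0.7}$. Since $V$ is uniform, both readings are rounded to the same $y$ except with probability $CL^{-0.1}$. Also, except with probability $10L^{-0.1}$, we have $5L^{0.9}\le D\le L-5L^{0.9}$. The minimum in step 3 then equals one for $|s-t|\le3L^{0.9}$, which proves (7).

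Finally, (7) and regularity give $|F_1^+(t)-F_2^+(t)|\le1+CL^{0.51}\le(L^{0.9})^{0.7}$. $\square$

A.2.3. *The starting clock.* In both versions of the procedure, $R^{0.9}\le L_1\le R^C$. Write $F_i^0=F^0_{Z_i}$.

LEMMA A.4. *The expected proportion of $t\in[0,p]$ at which $F_1^0,F_2^0$ are not $L_1$-close is at most $CR^{-0.1}$.*

PROOF. First suppose no target is used. If $0$ is $p$-regular for both curves, then $|T_1-T_2|\le Cp^{0.51}\le L_1^{0.7}$ on $[0,p]$. Only a proportion $6p^{-0.1}$ at the ends is lost, and $p\ge R$.

Now suppose $p\ge Q^3$. For an integer $u$, let $\mathbf e_i(u)$ have entries $S_i(u+j\ell)-S_i(u+(j-1)\ell)$, $j=1,\ldots,n$. For $i=1,2$, put
$$X_i(u,u')=\mathbf e_0(u)^T\mathbf e_i(u').$$
If $u'=u$ or $|u-u'|>2M$, this is a sum of $n$ one-dependent terms, each of which is $O(\ell)$ in every $L^a$ norm. Its deviation from its mean is therefore $O(n^{3.5})$ in every such norm. When $|u-u'|>2M$, the mean is zero.

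When $u'=u$, the mean is at least $cn^4$. To see this, note that adding a constant $x$ to all the coefficients adds $xT_i(\ell)$ to $S_i(\ell)$. Hence the covariance of $S_i(\ell)$ with the sum of its $\ell+d$ coefficients is $ET_i(\ell)=\ell$. The term of degree one in (3) now gives $ES_0(\ell)S_i(\ell)\ge\rho\ell^2/(\ell+d)$.

It follows that, for every $a$ and for $|u-u'|>2M$,
$$P\{X_i(u,u)<2n^{3.9}\}+P\{X_i(u,u')\ge n^{3.8}\}=O(Q^{-a}). \tag{9}$$

Next we compare these quantities with the profiles. Suppose $u$ is $Q$-regular for $Z_i$ and $s\in[u,u+1]$. Then
$$T_i^{-1}(T_i(s)+j\ell)=u+j\ell+O(n^{2.08}),\qquad 0\le j\le n.$$
So the entries of $\mathbf a_{Z_i}(T_i(s))$ differ by $O(n^{1.12})$ from those of $\mathbf e_i(u)$, which are themselves $O(n^{1.58})$.

Call an integer $u$ *sound* if it lies in $[4Q,p-4Q]$, is $Q$-regular for $Z_0,Z_1,Z_2$, and satisfies $X_i(u,u)\ge2n^{3.9}$ for $i=1,2$. Call a real $s$ sound if $\lfloor s\rfloor$ is. Define the *anchors* $s_k=T_0^{-1}(kQ)$ for $0\le kQ\le T_0(p)$.

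Except with probability $CQ/p$, we have $|T_0(p)-p|\le pQ^{-1/2}$. We assume this from now on, so that every anchor has $k<2p/Q$. For sound $s_k$ and $s$, the preceding estimates give
$$\mathbf c_k^T\mathbf a_{Z_i}(T_i(s))=X_i(\lfloor s_k\rfloor,\lfloor s\rfloor)+O(n^{3.7}). \tag{10}$$

Let
$$\Xi=\sum_{\substack{0\le u\le p\\ u\text{ unsound}}}\Big[1+\sum_{i=0}^2\{T_i(u+1)-T_i(u)\}\Big].$$
By (9), the regularity bound and the Cauchy–Schwarz inequality, $E\Xi\le CpQ^{-2}+CQ\le CpQ^{-2}$. Any set of times whose $T_i$ readings are at least one apart has at most $\Xi$ unsound members.

By (10) and regularity, the links $(k,T_i(s_k))$ with $s_k$ sound form a chain for $Z_i$. Only indices of anchors can occur in a chain, since $\mathbf c_k=0$ for the others. Hence the selected chain omits at most $\Xi$ anchors.

Call a link of the selected chain *false* if $t_k=T_i^{-1}(y_k)$ satisfies $|t_k-s_k|>3M$. Let $m=\lceil p/Q^2\rceil$, and suppose that there are $m$ false links with both $s_k$ and $t_k$ sound. Their integer parts give pairs $(u_a,u_a')$, $a=1,\ldots,m$, that increase by at least $Q/4$ in each coordinate and satisfy
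$$|u_a-u_a'|>2M,\qquad X_i(u_a,u'_a)\ge n^{3.8}.$$

For a fixed sequence of such pairs, the $a$th event involves only coefficients with indices in $[u_a-d,u_a+M]\cup[u'_a-d,u'_a+M]$. Each of these sets meets at most two others. Therefore at least $m/3$ of the events are mutually independent. By (9), each has probability at most $Q^{-18}$. A union bound over all sequences gives probability at most
$$\binom{p+1}{m}^2Q^{-6m}\le(3Q^2)^{2m}Q^{-6m}\le9Q^{-2}.$$

Thus, outside an event of probability $CQ^{-2}$, all but $C(\Xi+m)$ anchors are sound and have links that are not false in the chains of both $Z_1$ and $Z_2$. Suppose $k$ and $k+1$ are two such anchors. Since $M=Q^{1/2}$, regularity shows that each of
$$s_{k+1}-s_k-Q,\qquad y_k-T_i(s_k),\qquad y_{k+1}-y_k-Q$$
is $O(Q^{0.51})$. By the construction of $\Lambda$, for $s\in[s_k+L_1,\ s_{k+1}-L_1]$,
$$F_i^0(s)=kQ+T_i(s)-y_k=kQ+s-s_k+O(Q^{0.51}).$$

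The two clocks are therefore $L_1$-close throughout $[s_k+4L_1,\ s_{k+1}-4L_1]$. These intervals have total length at least
$$(Q-9L_1)\{T_0(p)/Q-1-C(\Xi+m)\}.$$
Taking expectations shows that the proportion left uncovered is at most $CQ^{-0.1}$. $\square$

A.2.4. *Proof of the theorem.* Fix $t\in[3L_1,p-3L_1]$. Let $\Gamma_i$ be the result of applying all $r$ passes to $Z_i$, starting from the function $T_i-T_i(t)$. Then $\Gamma_i$ depends only on $\boldsymbol\theta_i$ and the uniform variables.

Put $\eta=(\log R)^{-1/2}$ and $w=\eta^{1/8}$. Let $H_i$ indicate that $\Gamma_i$ increases by at least $w$ on each of $[t-\delta,t]$ and $[t,t+\delta]$. Define
$$\Pi(\rho)=E\big[H_1H_2\,(1-|\Gamma_1(t)-\Gamma_2(t)|/w)_+\big].$$
We bound $\Pi$ from below and then compare it with the actual procedure. All $o(1)$ terms tend to zero as $R\to\infty$, uniformly in the other parameters.

First suppose $\lambda\le1$, so that $\sigma\le\eta$. Note that $\eta^{-0.45}<L_r\le\eta^{-1/2}$. The starting functions are $L_1$-close at $t$. Apply Lemma A.3 with $\zeta=1$ in the first $r-1$ passes, and with $\zeta=\eta^{1/2}$ in the last. Since $\log L_j$ decreases geometrically, the total exceptional probability is at most
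$$C\sigma\sum_{j<r}\sqrt{\log L_j}+C\eta^{1/2}\sqrt{\log L_r}+C\sum_{j\le r}L_j^{-0.1}\le C_1\sqrt\lambda+o(1).$$

Outside the exceptional event, (7) gives
$$|\Gamma_1(t)-\Gamma_2(t)|\le\int_I|T_1'-T_2'|+\eta^{1/2}\sup_IT_2',\qquad I=[t-3L_r,t+3L_r].$$
The right side has mean at most $C\sigma L_r+C\eta^{1/2}L_r^{1/2}\le C\eta^{1/4}=o(w)$.

Also by (7), the increments in the definition of $H_i$ are at least $|Z_i(t\pm\delta)-Z_i(t)|/v$. By (6), these are absolute values of normal variables with variances bounded below. They are smaller than $w$ with probability $O(w)$. Hence
$$\Pi(\rho)\ge1-C_1\sqrt\lambda-o(1),\qquad\lambda\le1. \tag{11}$$

For larger $\lambda$ we use the log-convexity of noise stability, as in O'Donnell, Wu and Zhou (2014). We have
$$(1-|x-x'|/w)_+=w^{-1}\int\mathbf 1_{[y,y+w]}(x)\,\mathbf 1_{[y,y+w]}(x')\,dy.$$
The passes do not depend on $\sigma$. Applying (3) conditionally on the uniform variables therefore gives $\Pi(\rho)=\sum_k\pi_k\rho^k$, with $\pi_k\ge0$ and $\sum_k\pi_k\le1$. By Jensen's inequality, $\Pi(\rho_0^u)\ge\Pi(\rho_0)^u$ for $u\ge1$.

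Take $\lambda_0=\min\{1,(4C_1)^{-2}\}$ and $\rho_0=1-\lambda_0/\log R$. Then $\Pi(\rho_0)\ge1/2$ by (11). If $\lambda>\lambda_0$, then $\rho=\rho_0^u$ with $1\le u\le2\lambda/\lambda_0$, so $\Pi(\rho)\ge e^{-C\lambda}$. Using (11) for $\lambda\le\lambda_0$, we obtain in all cases
$$\Pi(\rho)\ge\{1-o(1)\}\,e^{-C(\lambda+\sqrt\lambda)}. \tag{12}$$

It remains to return to the actual starting clocks. Put $a=F_1^0(t)$, and consider auxiliary runs started from $T_i-T_i(t)+a$. Adding $a$ to both starting functions amounts to shifting every uniform variable modulo one and adding $a$ to both outputs. The shifted variables are again independent, uniform and independent of the curves. So the auxiliary outputs, less $a$, have the joint law of $\Gamma_1,\Gamma_2$.

Suppose $F_1^0,F_2^0$ are $L_1$-close at $t$. For each $i$, apply the last sentence of Lemma A.3 to the actual and auxiliary runs on $Z_i$. Outside an event of probability $CL_1^{-0.1}$, the two runs coincide on $[t-3L_2,t+3L_2]$ after the first pass. By (7) and regularity, they then coincide at all readings within $2.5L_2$ of the reading at $t$.

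A pass at scale $L$ acts on each window separately, maps it onto itself, and moves the reading at $t$ by less than $L^{0.8}$. It therefore reduces this radius of agreement by at most $L+L^{0.8}$. For large $R$,
$$\sum_{j=2}^r(L_j+L_j^{0.8})\le1.5L_2,$$
so the final radius is at least $L_2>w$.

Whenever the integrand defining $\Pi$ is positive, the auxiliary clocks satisfy (2) at a reading within $w$ of both readings at $t$. On the event of agreement, the actual clocks then satisfy (2) as well. Consequently,
$$P(t\text{ is matched})\ge\Pi(\rho)-P(F_1^0,F_2^0\text{ are not }L_1\text{-close at }t)-CL_1^{-0.1}.$$

Integrating over $t$ and using (12) and Lemma A.4, the expected score is at least
$$\{1-o(1)\}e^{-C(\lambda+\sqrt\lambda)}-CR^{-0.09}.$$
Choose $\sigma_0$ so small that $e^{-C(\lambda+\sqrt\lambda)}\ge cR^{-0.04}$ for $\sigma\le\sigma_0$. The last term is then absorbed into the factor $1-o(1)$.

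For fixed values of the uniform variables, the procedure selects from a list of at most $2^B$ clocks. Its expected score is therefore a lower bound for $A^*$. $\square$

**A.3. Proof of Corollary 1.** Here $R\to\infty$. By Theorem 1, $A^*\to1$ forces $\lambda\to0$, and $\lambda\to\infty$ forces $A^*\to0$. Along any subsequence on which $\lambda$ is bounded we have $\sigma\to0$, so Theorem 2 gives both converses.

Now fix a small $\sigma$. Theorem 1 gives $A^*<1/2$ whenever $\log R\ge C/\sigma^2$, for a large enough $C$. Theorem 2 gives $A^*\ge1/2$ whenever $c/\sigma^2\le\log R\le2c/\sigma^2$, for a small enough $c$. For large $p$, some integer $B$ satisfies the latter condition. $\square$

**A.4. Proof of Theorem 3.** Fix $x\in(0,1)$ and put $t=xp$. By dominated convergence, it suffices to find the limiting probability that $t$ is matched.

Here $F_{Z_i}=T_i/T_i(p)$. The increments of $T_1-T_2$ over knot intervals are centered and $d$-dependent, with $L^3$ norms $O(\sigma)$. Together with the law of large numbers, this gives
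$$p\{F_{Z_1}(t)-F_{Z_2}(t)\}=\psi_1-\psi_2+o_P(\sigma\sqrt p),\qquad\psi_i=T_i(t)-xT_i(p), \tag{13}$$
and $\operatorname{Var}(\psi_1-\psi_2)\le C\sigma^2p$.

We also need a lower bound on this variance. An increment of $T_1$ over a knot interval is positively homogeneous of degree one in its coefficients. Its covariance with their sum of squares therefore equals its mean, which is one. Hence
$$\operatorname{Cov}\Big(\psi_1,\sum_{j<t}\theta_{1j}^2\Big)=(1-x)t+O(1),$$
where the sum starts at $j=-d$. The Cauchy–Schwarz inequality gives $\operatorname{Var}\psi_1\ge c_xp$. By (3), $\operatorname{Var}(\psi_1-\psi_2)\ge2c_x\sigma^2p$.

The central limit theorem for $d$-dependent sums under Lyapunov's condition [Chen and Shao (2004)] now shows that (13) is asymptotically normal, with standard deviation of order $\sigma\sqrt p$.

On the other hand, the quantities $p|F_{Z_2}(t\pm\delta)-F_{Z_2}(t)|$ are bounded in probability. By (6), they are also bounded away from zero in probability. Comparing these quantities with (13) proves both assertions. $\square$

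**A.5. Proof of Theorem 4.** Consider one curve, and note that $1/2\le W'\le3/2$. Given $a$, the observations are centered normal with covariance $\Sigma_a\succeq\omega^2I$. The entries of its derivative satisfy
$$|\partial_a(\Sigma_a)_{jl}|\le|\gamma'(W(j)-W(l))|\,\pi|j-l|\,p^{-1/2}\le Cp^{-1/2}(1+|j-l|)^{-1}.$$
The Fisher information for $a$ is therefore bounded:
$$\tfrac12\operatorname{tr}\{(\Sigma_a^{-1}\partial_a\Sigma_a)^2\}\le\tfrac12\omega^{-4}\sum_{j,l}|\partial_a(\Sigma_a)_{jl}|^2\le C.$$

Let $\phi(a,\mathbf y)$ be the joint density of $a$ and the observations. It vanishes at $a=\pm1$. The Cauchy–Schwarz inequality and the information bound give
$$\int\sup_a\phi(a,\mathbf y)\,d\mathbf y\le\iint|\partial_a\phi|\,da\,d\mathbf y\le C. \tag{14}$$

Fix $t$ with $u=\min(t,p-t)\ge2\delta$, and let $J_t=\hat F\circ W^{-1}([t-\delta,t+\delta])$. For fixed $x$, the event $x\in J_t$ means that $\tau=\hat F^{-1}(x)$ exists and satisfies $|W(\tau)-t|\le\delta$. This forces $\min(\tau,p-\tau)\ge u/3$, and hence $\sin(\pi\tau/p)\ge2u/(3p)$.

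Since $\tau$ is a function of the observations, $a$ must lie in an interval, determined by the observations, of length at most $3\delta\sqrt p/u$. By (14),
$$P(x\in J_t)\le q:=C\sqrt p/u.$$
For large enough $C$, this bound holds trivially when $u<2\delta$.

If $q\le1$, use one level of the tree in Section A.1.2, with $K=\lceil1/q\rceil$ and without the event $G_t$. This gives $K$ events, each of probability at most $3q$, such that a match at $t$ puts both curves in the same event.

Given $Z_1$ and $Z_2$, the remaining randomness in the two curves is independent. We may therefore apply (4) to the conditional probability of each event given $Z_i$. This yields
$$P(t\text{ is matched})\le K(3q)^{1+\kappa}\le18q^\kappa,$$
and the final bound is trivial if $q>1$.

Since $\kappa<1$, averaging over $t$ gives the bound $Cp^{-\kappa/2}$. Finally, $\kappa/2=\sigma^2/(4-2\sigma^2)$. $\square$
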